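# Self-Play with a Linear Value Function Is Exponentially Harder than Single-Agent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In tabular zero-sum Markov games, self-play needs no more samples than solving one MDP for each player, up to factors of the horizon $H$. We show that this fails once the table of values is replaced by a linear function. Suppose the Nash value is exactly linear in $d$ known features and the learner has a simulator. With one player and two actions, $\mathrm{poly}(d,H)$ queries are known to suffice. We prove that with two players and two actions, $2^{\Omega(\sqrt{\min\{d,H\}})}$ queries are necessary. This holds in games of perfect information, even for telling a first move that wins with probability $0.99$ from one that loses with probability $0.99$.

Two algorithms show that the dependence on $H$ is nearly tight, and that the difficulty comes from alternation between the players. For $H\le d\le \mathrm{poly}(H)$, the sample complexity of two-action games with $R$ turns is $\exp(\tilde\Theta(\min\{R,\sqrt H\}))$.

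## 1 Introduction

Programs that learn board games by self-play, from Samuel's checkers player [16] to TD-Gammon [19] and AlphaGo Zero [18], build on an idea of Shannon [17]. They represent the value of a position by a parametric evaluation function, and choose moves by looking ahead. The parameters are fitted from games the program plays against itself. One hopes that the number of games depends on the number of parameters, and not on the number of positions.

For tabular games, theory supports this approach. With $S$ states and action sets of sizes $A$ and $B$, Bai, Jin and Yu [2] find an $\epsilon$-approximate Nash equilibrium in $\tilde O(H^6S(A+B)/\epsilon^2)$ episodes. The terms $SA$ and $SB$ are the costs of the two MDPs obtained by freezing one player, so a tabular game is about as easy as these two MDPs. Their algorithm, Nash V-learning, estimates values of states and never values of joint actions. This suggests replacing $S$ by the number of parameters of the state value function.

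For a single agent with few actions, that replacement is possible. If the optimal value function is linear in $d$ features, TensorPlan [22] finds a near-optimal policy with $(dH/\epsilon)^{O(A)}$ simulator queries. Now take a two-action game whose Nash value is linear, and freeze either player at her Nash policy. The resulting MDP has the same linear value function, so polynomially many queries solve it. A self-play learner, however, is given neither Nash policy. We therefore ask:

> **If each player's own problem is easy to learn, is the game easy to learn by self-play?**

The answer is no. The gap is exponential, and we determine its dependence on the horizon up to a logarithmic factor in the exponent.

### 1.1 Our contributions

A *turn* is a maximal run of consecutive moves by one player, so an MDP has one turn.

- We prove that turn-based games with two actions, $R$ turns and an exactly linear Nash value require $2^{\Omega(\min\{\sqrt d,\sqrt H,R\})}$ queries (Section 3). The bound is information-theoretic. It holds when all features are known and any state may be queried. To our knowledge, it is the first superpolynomial separation between games and MDPs under this assumption.
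- We give an algorithm, *Checkpoint Search*, that uses $(ABd)^{O(\sqrt H)}\mathrm{poly}(1/\epsilon)$ queries in every zero-sum Markov game with a linear Nash value (Section 4). Moves may be simultaneous and transitions stochastic.
- We give a second algorithm, *Turnwise Optimistic Search*, that uses $(d^RH/\epsilon)^{O(A)}$ queries in turn-based games (Section 5). Long games with few actions thus remain tractable if control changes hands a bounded number of times.

The main new technique is a way to shrink the dependence of a value function on a hidden parameter, using only binary moves and preserving the Bellman equation exactly. It needs both a maximizer and a minimizer.

### 1.2 Related Work

**Markov games.** The tabular bounds of [2] were sharpened in [9, 15]. Known guarantees with function approximation assume more than realizability of the Nash value. They require linear dynamics [26, 28], or completeness and low-complexity conditions on Bellman backups [3, 8, 10, 21]. Our lower bound shows that some further assumption is necessary, even with a simulator and two actions.

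**Table 1.** Simulator queries when only the optimal (Nash) value is assumed linear.

| Setting | Result | Actions | Queries |
|---|---|---|---|
| MDP | TensorPlan [22] | $A$ | $(dH/\epsilon)^{O(A)}$ |
| MDP | Lower bound [24] | $\Theta(\min\{d^{1/4},\sqrt H\})$ | $2^{\Omega(\min\{d^{1/4},\sqrt H\})}$ |
| Game with $R$ turns | **Lower bound (Theorem 3)** | $2$ | $2^{\Omega(\min\{\sqrt d,\sqrt H,R\})}$ |
| Any zero-sum game | **Theorem 4** | $A,B$ | $(ABd)^{O(\sqrt H)}\mathrm{poly}(1/\epsilon)$ |
| Game with $R$ turns | **Theorem 5** | $A$ | $(d^RH/\epsilon)^{O(A)}$ |

**Hardness in games.** Learning against an uncontrolled opponent is computationally [2] and statistically [14, 20] hard. Those lower bounds use tabular games, in which self-play is easy. Equilibrium finding has also been separated from single-agent optimization for structured normal-form games with very many actions [5, 6]. In our setting the learner controls both players, and each has two actions.

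**Single-agent RL with linear values.** Weisz, Amortila and Szepesvári [23] proved an exponential lower bound for linear $Q^\star$ with exponentially many actions. The work closest to ours is by Weisz, Szepesvári and György [24], who need only polynomially many. From these papers we take the outline of the lower bound: hide a vector, end the episode if the learner comes close to it, and otherwise make the signal decay geometrically. By [22], no MDP with linear $V^\star$ and a constant number of actions can implement this outline.

With few actions, MDPs are still *computationally* hard [11, 12]. The paper [12] also gives an $\exp(\tilde O(\sqrt H))$ upper bound for deterministic MDPs, which Theorem 4 extends. Recursive evaluation of states with new features comes from work on deterministic systems [4, 25].

## 2 Preliminaries

We use the episodic model of [2], with disjoint finite state sets $\mathcal S_1,\dots,\mathcal S_{H+1}$ of arbitrary size. At $s\in\mathcal S_h$, the max-player chooses one of $A$ actions and the min-player one of $B$ actions. The max-player receives $r(s,a,b)\in[0,1]$, and the next state in $\mathcal S_{h+1}$ is drawn from $\mathbb P(\cdot\mid s,a,b)$. Episodes start at a fixed state $s_1$.

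**Nash value.** Let $\mathrm{val}$ denote the value of a matrix game. It is $1$-Lipschitz in the entrywise maximum norm. The Nash value is zero on $\mathcal S_{H+1}$, and elsewhere is determined by
$$Q^\star(s,a,b)=r(s,a,b)+[\mathbb PV^\star](s,a,b),\qquad V^\star(s)=\mathrm{val}\,Q^\star(s,\cdot,\cdot).\tag{1}$$
We write $V^{\mu,\dagger}$ and $V^{\dagger,\nu}$ for the values of policies $\mu$ and $\nu$ against their best responses.

**Turn-based games.** A game is turn-based if each state has a known *mover*, whose action alone matters. Then $\mathrm{val}$ is a maximum or a minimum, and $A$ denotes the mover's number of actions. The game has $R$ turns if no trajectory, from any state, contains more than $R$ turns.

**Linear value function.** Our only structural assumption is the following. Throughout, $d\ge2$ and $\epsilon,p\in(0,1]$.

**Assumption (linear Nash value).** There is a feature map $\phi$ into the unit ball of $\mathbb R^d$, equal to zero on $\mathcal S_{H+1}$, and an unknown $\theta^\star$ with $\|\theta^\star\|_2\le W:=H\sqrt d$, such that $V^\star(s)=\langle\phi(s),\theta^\star\rangle$ for every state $s$.

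**Simulator.** A query $(s,a,b)$ returns the reward and a fresh sample of the next state. With *global access*, the learner knows $\phi$ everywhere and may query any state. With *local access*, it may query, and see features of, only the states it has encountered. Our lower bound allows global access, so it also covers learning from episodes. Our algorithms need only local access.

**Learning objective.** As in [2], we distinguish learning the value from learning to play.

**Definition 1.** A number $\hat V$ is an *$\epsilon$-approximate value* of $s$ if $|\hat V-V^\star(s)|\le\epsilon$. A pair $(\hat\mu,\hat\nu)$ is an *$\epsilon$-approximate Nash equilibrium* if $V^{\dagger,\hat\nu}(s_1)-V^{\hat\mu,\dagger}(s_1)\le\epsilon$.

Policies may consult the simulator during play, as in [13, 22]. We count the queries made in training together with those made in one episode. The following standard reduction is proved in Appendix D.

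**Lemma 2.** Given a procedure that returns approximate values of any given state, an $\epsilon$-approximate Nash equilibrium can be executed with $\mathrm{poly}(A,B,H,1/\epsilon)$ queries and calls to the procedure. Each call needs accuracy $\epsilon/(16H)$ and failure probability $1/\mathrm{poly}(A,B,H,1/\epsilon)$.

## 3 Hardness for Learning by Self-Play

This section states our main result and explains the construction. The proof is in Appendix A.

**Theorem 3 (Hardness with two actions).** There is an absolute constant $c>0$ such that the following holds whenever $\rho:=\min\{\sqrt d,\sqrt H,R\}\ge1/c$. There is a finite family of turn-based games with two actions, horizon $H$, at most $R$ turns and total reward in $\{0,1\}$. All of them have a linear Nash value with the same $d$-dimensional feature map, and:

1. In each game the max-player moves first. One of her two moves has Nash value at least $0.99$, and the other has Nash value at most $0.01$.
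2. On a uniformly random game from the family, any algorithm that makes at most $2^{c\rho}$ queries with global access names the better move with probability at most $0.51$.

It follows that $2^{c\rho}$ queries cannot achieve either objective of Definition 1 with $\epsilon=1/4$ and success probability $3/4$. An approximate value of one successor of $s_1$ would identify the better move. A $1/4$-approximate Nash policy plays that move with probability at least $1-0.25/0.98>0.74$, and $0.75\cdot0.74>0.51$.

**Idea of the construction.** The games are indexed by a secret $w\in\{\pm1\}^n$. The value of each state is a known quadratic polynomial in $w$, so $d=O(n^2)$.

Every move is a guess of one bit of $w$. A correct guess leaves the value unchanged. A wrong guess costs the mover an amount proportional to a *stake*, which is an affine function of $w$. The Bellman equation holds wherever the stakes are nonnegative. At any fixed state this is true for all but an exponentially small fraction of secrets. In the exceptional case the game ends at once with the correct expected payoff.

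The task is to choose the stakes so that the dependence on $w$ shrinks along *every* path. Starting from a linear form $\langle\ell,w\rangle$, four passes over the bits produce
$$\langle\ell,w\rangle\ \longrightarrow\ \langle\ell,w\rangle\,U\ \longrightarrow\ \kappa U\ \longrightarrow\ \frac{|\kappa|}{n^2}\big(Z_+^2-Z_-^2\big)\ \longrightarrow\ \langle\ell',w\rangle,$$
up to constants and small linear terms. Here $U,Z_+,Z_-$ are linear forms determined by the guesses, and $|\kappa|\le\|\ell\|_1$.

The first three passes only reshape the value into a difference of squares. In the last pass, the min-player guesses the variables of the positive square and the max-player those of the negative square. Whenever a guess builds up a square, the mover's stake has the right sign to cancel the resulting linear term. This gives $\|\ell'\|_1\le\|\ell\|_1/2$. A lone maximizer would need negative stakes to treat the positive square in this way.

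After $n$ such rounds, which take $4n^2$ steps, the payoff carries exponentially little information about $w$.

**Variants.** The same bound holds if $Q^\star$ is assumed linear in place of $V^\star$. For a small constant $\epsilon$, it also holds in fully deterministic games whose value is linear up to an error of $2^{-\Omega(\rho)}$ (Appendix A.5).

## 4 Checkpoint Search

Our first algorithm shows that the exponent $\sqrt H$ in Theorem 3 is essentially optimal.

**Tables.** Both algorithms use approximate barycentric spanners [1], which we call tables. A *table* of scale $\lambda\le1$ in $\mathbb R^D$ stores a basis $x_1,\dots,x_D$ with labels $y_1,\dots,y_D$. Initially $x_i=\lambda e_i$ and $y_i=0$.

The table *covers* $x=\sum_ic_ix_i$ if all $|c_i|\le2$, and then it *predicts* $\sum_ic_iy_i$. To *insert* a pair $(x,y)$ with $x$ uncovered, we put it in place of some $(x_i,y_i)$ with $|c_i|>2$.

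**Algorithm description.** Searching one more level multiplies the cost but does not amplify errors. Predicting from a table is free but can amplify errors by a factor $2d$. We balance the two by keeping a table $\mathcal T_h$ only at *checkpoints*, the steps $h\le H$ divisible by $k=\lceil\sqrt H\rceil$.

Stochastic transitions could make the search branch too widely. We use Carathéodory's theorem to keep only $d+1$ successors per action pair. As in [27], convex weights do not amplify errors.

**Algorithm 1.** $\mathrm{Value}(s)$, for $s\in\mathcal S_h$:

1. If $h=H+1$, return $0$.
2. If $h$ is a checkpoint and $\mathcal T_h$ covers $\phi(s)$, return its prediction.
3. For each $(a,b)$, draw $N$ next states. Choose at most $d+1$ of them, $s_i'$, and convex weights $\alpha_i$ such that $\sum_i\alpha_i\phi(s_i')$ is the mean feature of the $N$ draws. Set $\hat Q(a,b)=r(s,a,b)+\sum_i\alpha_i\,\mathrm{Value}(s_i')$.
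4. Let $y=\mathrm{val}\,\hat Q$. If $h$ is a checkpoint, insert $(\phi(s),y)$ into $\mathcal T_h$. Return $y$.

**Theorem 4 (Sample complexity of Checkpoint Search).** In any zero-sum Markov game with a linear Nash value, Algorithm 1 with the parameters of Appendix B returns an $\epsilon$-approximate value of any given state with probability at least $1-p$. Its number of queries is at most
$$(ABd)^{O(\sqrt H)}\,\epsilon^{-2}\log^2\frac{2}{\epsilon p}.$$

Lemma 2 turns this into policies that search during play. With local access, such search is unavoidable even for $R=d=2$, as the following example shows.

The min-player picks a leaf of a binary tree of depth $t$, and loses unless he picks one hidden leaf. There the max-player chooses $a\in\{\pm1\}$, and $t$ steps later she receives $\mathbb 1\{a=\sigma\}$ for a hidden sign $\sigma$. The Nash value is linear in $(1,\sigma)$. Training with $o(2^t)$ queries finds the leaf with probability $o(1)$, and otherwise learns nothing about $\sigma$. A policy that does not search to the end of the game therefore loses about half its games against its best response.

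## 5 Turnwise Optimistic Search

Our second algorithm shows that the many turns in Theorem 3 are necessary.

**Algorithm description.** Within one turn we follow TensorPlan [22]. At every state some action has zero Bellman residual under $\theta^\star$, so the product of the residuals vanishes. This is a linear constraint on a tensor power of $(1,\theta^\star)$. We connect consecutive turns by tables, so errors are amplified only when the mover changes.

A *probe* of $s$ draws $N$ next states for each action $a$ and computes their mean feature $\hat\phi_a$. It defines the empirical residuals $\hat\Delta_\theta(s,a)=r(s,a)+\langle\hat\phi_a-\phi(s),\theta\rangle$. These satisfy
$$\prod_a\hat\Delta_\theta(s,a)=(6W)^A\langle\psi,\bar\theta\rangle,\qquad \psi=\bigotimes_a\frac{(r(s,a),\ \hat\phi_a-\phi(s))}{3},\qquad\bar\theta=\Big(\frac{(1,\theta)}{2W}\Big)^{\otimes A}.\tag{2}$$
Both tensors lie in $\mathbb R^D$ with $D=(d+1)^A$. When $\|\theta\|_2\le W$, each of their factors has norm at most one.

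The algorithm keeps an unlabelled table $\Psi$ in $\mathbb R^D$ and tables $\mathcal T_0,\dots,\mathcal T_{R-1}$ in $\mathbb R^d$. It uses tolerances $\tau$ and $E_0,\dots,E_{R-1}$.

**Algorithm 2.** $\mathrm{Solve}(s,j)$, for a state $s$ with at most $j$ turns remaining:

1. Call $\theta$ *feasible* if $\|\theta\|_2\le W$, $|\langle\psi,\bar\theta\rangle|\le\tau$ for all $\psi$ in $\Psi$, and $|\langle x,\theta\rangle-y|\le E_{j-1}$ for all $(x,y)$ in $\mathcal T_{j-1}$. Choose a feasible $\theta$ that maximizes $\langle\phi(s),\theta\rangle$ if the max-player moves at $s$, and minimizes it otherwise. Abort if there is none.
2. Run $N$ independent rollouts from $s$. A rollout repeatedly probes its current state, takes an action minimizing $|\hat\Delta_\theta|$, and draws a fresh next state. It stops at the first state $s'$ that is terminal or has the other mover.
3. If some probe produced a $\psi$ not covered by $\Psi$, insert one such $\psi$ and go to line 1.
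4. If some $\phi(s')$ is not covered by $\mathcal T_{j-1}$, insert $(\phi(s'),\mathrm{Solve}(s',j-1))$ for one such $s'$ and go to line 1.
5. Return $\langle\phi(s),\theta\rangle$.

**Theorem 5 (Sample complexity of Turnwise Optimistic Search).** In any turn-based game with $R$ turns and a linear Nash value, $\mathrm{Solve}(s,R)$ with the parameters of Appendix C returns an $\epsilon$-approximate value of $s$ with probability at least $1-p$. It makes at most $(d^RH/\epsilon)^{O(A)}\log^2(2/p)$ queries.

As with TensorPlan, this bounds queries and not running time. Combining Theorems 3–5 with Lemma 2 gives the following.

**Corollary 6.** Let $H\le d\le\mathrm{poly}(H)$, and let $\rho=\min\{R,\sqrt H\}$ exceed a sufficiently large constant. For two-action turn-based games with $R$ turns and a linear Nash value, the query complexity of finding a $1/4$-approximate Nash equilibrium with probability $3/4$ lies between $2^{\Omega(\rho)}$ and $2^{O(\rho\log H)}$.

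## 6 Conclusion

A perfect linear evaluation function makes single-agent learning with two actions polynomial, but leaves self-play exponential in $\sqrt H$. The equivalence between a game and its two MDPs, which holds for tables, therefore fails under value realizability alone.

Two questions remain open. We do not know whether the exponent $\sqrt d$ is tight when $H$ is much larger than $d$. We also do not know whether the logarithm in Corollary 6 is needed.

## Appendix A. Proof of Hardness for Learning by Self-Play

Fix a positive multiple $n$ of $200$. We first build trees that do not depend on the secret, then turn them into games, and finally bound what a learner can observe. We do not optimize constants.

### A.1 Guessing trees

A *guessing tree* is a binary tree in which each node $x$ carries a function $F_x:\{\pm1\}^n\to\mathbb R$. Each internal node has a mover, a coordinate $j\in[n]$, and, for each guess $u\in\{\pm1\}$, an affine function $q_u(w)$ called the *stake*. The child reached by guessing $u$ carries
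$$F_{xu}(w)=\begin{cases}F_x(w)-q_u(w)(1-uw_j)&\text{if the max-player moves,}\\F_x(w)+q_u(w)(1-uw_j)&\text{if the min-player moves.}\end{cases}\tag{3}$$
If the root function is affine, every $F_x$ has degree at most two.

An internal node is *sound for $w$* if both of its stakes are nonnegative at $w$. At such a node the guess $u=w_j$ leaves the value unchanged, and the other guess cannot help the mover. Hence, at a sound node,
$$F_x(w)=\max_uF_{xu}(w)\quad\text{or}\quad F_x(w)=\min_uF_{xu}(w),\tag{4}$$
according to whether the max-player or the min-player moves.

### A.2 One round

Say that $F$ has *size $g$* if $F(w)=C+\langle\ell,w\rangle$ with $\|\ell\|_1\le g$ and $\|\ell\|_\infty\le3g/n$.

**Lemma 7.** If $F$ has size $g$, there is a guessing tree of depth $4n$ with $F$ at its root such that:

- (a) every leaf function has size $3g/4$;
- (b) every stake has the form $q_0+\langle L,w\rangle$ with $q_0\ge g/(16n)$ and $\|L\|_\infty\le3g/n^2$, and has absolute value at most $4g/n$ on the whole cube;
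- (c) on every path, all moves of the max-player precede all moves of the min-player.

*Proof.* The tree has four passes, and each pass guesses every coordinate once. Every stake is $g/(16n)+q'$, with $q'$ specified below.

Along any path, the terms $g/(16n)$ contribute to (3) an affine function whose linear coefficients are at most $g/(4n)$ in absolute value. We set this contribution and the constant $C$ aside, and track the remaining *main part*. It starts as $\langle\ell,w\rangle$.

*Pass 1.* The max-player makes guesses $u_1,\dots,u_n$, with $q'=\langle\ell,w\rangle/n$ at each step. Put $U=\langle u,w\rangle/n$. The main part becomes
$$\langle\ell,w\rangle-\frac{\langle\ell,w\rangle}{n}\sum_j(1-u_jw_j)=\langle\ell,w\rangle\,U.$$

*Pass 2.* The max-player makes guesses $u_1',\dots,u_n'$, with $q'=-\ell_ju_j'U$ at coordinate $j$. Since $u_j'(1-u_j'w_j)=u_j'-w_j$, the main part becomes
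$$\langle\ell,w\rangle\,U+\langle\ell,u'-w\rangle\,U=\kappa U,\qquad\kappa:=\langle\ell,u'\rangle.$$
The number $\kappa$ is determined by the path, and $|\kappa|\le g$.

*Pass 3.* The max-player makes guesses $u_1'',\dots,u_n''$, with $q'=\kappa U/n$. As in Pass 1, the main part becomes $\kappa U\langle u'',w\rangle/n$.

Put $z_j=u_jw_j$. Let $Z_1$ be the sum of $z_j$ over $\{j:u_j''=u_j\}$, and $Z_2$ the sum over the complement. The main part equals $\kappa(Z_1+Z_2)(Z_1-Z_2)/n^2$. Naming these two index sets $J_+$ and $J_-$ according to the sign of $\kappa$, we can write it as
$$\frac{|\kappa|}{n^2}\Big[\Big(\sum_{j\in J_+}z_j\Big)^2-\Big(\sum_{j\in J_-}z_j\Big)^2\Big].\tag{5}$$

*Pass 4.* The max-player guesses the coordinates of $J_-$ in increasing order. Then the min-player does the same for $J_+$.

Fix one of these sets, $J$, and let all indices range over $J$. Let $t_j$ be $u_j$ times the new guess at coordinate $j$, so that the last factor in (3) is $1-t_jz_j$. Put $T_j=\sum_{i<j}t_i$ and use
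$$q'=\frac{2|\kappa|}{n^2}\Big(t_j\sum_{i>j}z_i+(t_jT_j)_+\Big),\qquad(y)_+:=\max\{y,0\}.$$
By our choice of mover, the sign in (3) agrees with the sign of the square for $J$ in (5). After the pass, $J$ therefore contributes $\pm|\kappa|/n^2$ times
$$\Big(\sum_jz_j\Big)^2+2\sum_j(t_j-z_j)\sum_{i>j}z_i+2\sum_j(t_jT_j)_+(1-t_jz_j).$$

Since $(\sum_jz_j)^2=|J|+2\sum_jz_j\sum_{i>j}z_i$, the first two terms add up to $|J|+2\sum_jT_jz_j$. The third term cancels $2T_jz_j$ whenever $t_jT_j>0$. Up to a constant, what remains is
$$2\sum_{j:\ t_jT_j<0}T_jz_j.$$

Let $k$ be the number of indices with $t_jT_j<0$. The absolute value of the partial sum of the $t_i$ falls by one at these indices and rises by one at the other $|J|-k$. So every $|T_j|\le|J|-k$, and
$$\sum_{j:\ t_jT_j<0}|T_j|\le k(|J|-k)\le|J|^2/4.$$

The final main part is thus affine. Its coefficient vector has $\ell_\infty$-norm at most $2g/n$, and $\ell_1$-norm at most
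$$\frac{2g}{n^2}\cdot\frac{|J_+|^2+|J_-|^2}{4}\le\frac g2.$$
Adding back the part set aside gives $\ell_1$-norm at most $3g/4$, and $\ell_\infty$-norm at most $9g/(4n)=3(3g/4)/n$. This proves (a).

In the four passes, the linear coefficients of $q'$ are bounded by $3g/n^2$, $3g/n^2$, $g/n^2$ and $2g/n^2$, respectively. Its constant term is always nonnegative. Its absolute value is bounded by $g/n$, $3g/n$, $g/n$ and $2g/n$, respectively. This proves (b). Property (c) holds by construction. ∎

### A.3 Markov game construction

**Trees.** For $a\in\{\pm1\}$, start from the root function
$$\frac12+\frac{a}{300n}\sum_jw_j,$$
which has size $g_0=1/300$. Apply Lemma 7, then apply it again at every leaf, for $n$ rounds in total. The resulting tree $\mathsf T_a$ has depth $4n^2$, and its leaf functions have size $(3/4)^ng_0$.

By (3) and Lemma 7(b), a round of size $g$ changes the value at any $w$ by at most $32g$. The sizes sum to at most $4g_0$. Hence $|F_x(w)-1/2|\le129g_0<1/2$ for every node $x$ and every $w\in\{\pm1\}^n$.

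**Secrets.** A secret is a vector $w\in\{\pm1\}^n$ with $\sum_jw_j=\sigma n/100$ for some $\sigma\in\{\pm1\}$. For a uniformly random secret, $\sigma$ is uniform. At a secret, the root function of $\mathsf T_a$ equals
$$\pi:=\tfrac12+a\sigma\gamma,\qquad\gamma:=1/30000.$$

**Base game.** Given $a$ and a secret $w$, the players move down $\mathsf T_a$. At a node that is sound for $w$, the mover chooses a child. At an unsound node or a leaf $x$, the action is ignored and a coin is tossed. The game goes to *won* with probability $F_x(w)$, and to *lost* otherwise. It stays there until the base game has lasted $4n^2+2$ steps.

Put $F_{\rm won}=1$ and $F_{\rm lost}=0$. By (4) and backward induction, the minimax probability of reaching *won* from any $x$ is exactly $F_x(w)$.

**The game $G_w$.** Fix an odd constant $m$ with $e^{-2m\gamma^2}\le0.01$. At $s_1$, the max-player chooses $a\in\{\pm1\}$. The players then play $m$ copies of the base game on $\mathsf T_a$ in succession. At the end, the max-player receives reward $1$ if she won a majority. All other rewards are zero.

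Besides the step, a state records $(a,i,k,x)$: the first move, the index of the current copy, the number of earlier wins, and the position in the base game. We assign leaves, *won* and *lost* to the max-player. The horizon is $1+m(4n^2+2)$, and by Lemma 7(c) there are at most $2mn+1$ turns.

**Lemma 8.** The games $G_w$ have linear Nash values with a common feature map of dimension $n^2+n+2$. The move $a=\sigma$ has value at least $0.99$, and the move $a=-\sigma$ has value at most $0.01$.

*Proof.* Let $\beta_{i,k}=\Pr[k+\mathrm{Bin}(m-i,\pi)>m/2]$. We claim that
$$V^\star(a,i,k,x)=(1-F_x(w))\,\beta_{i,k}+F_x(w)\,\beta_{i,k+1}.\tag{6}$$
Since $\beta_{i,k+1}\ge\beta_{i,k}$, the right side is a nondecreasing affine function of $F_x(w)$. It therefore satisfies (1) within each copy.

At the end of copy $i$, with $k'$ wins in total, the right side equals $\beta_{i,k'}$. For $i=m$ this is the final reward. For $i<m$ it equals $(1-\pi)\beta_{i+1,k'}+\pi\beta_{i+1,k'+1}$, which is the right side of (6) at the root of the next copy. This proves (6).

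The first move $a$ thus has value $\Pr[\mathrm{Bin}(m,\pi)>m/2]$, and Hoeffding's inequality gives the two bounds. In particular, $V^\star(s_1)$ is the same for all secrets.

To define the features, regard $w$ and $\sigma$ as free variables on $\{\pm1\}^{n+1}$, with $\pi=1/2+a\sigma\gamma$. The right side of (6) takes values in $[0,1]$. It lies in the span of the $n^2+n+2$ monomials $\sigma^e\prod_{j\in I}w_j$ with $e\in\{0,1\}$ and $|I|\le2$. So does the constant $V^\star(s_1)$.

Let $\phi(s)$ be the coefficient vector of this function. It does not depend on the secret, and $\|\phi(s)\|_2\le1$ by Parseval's identity. Let $\theta^\star$ be the vector of the monomials evaluated at the true $(w,\sigma)$. Then $V^\star=\langle\phi,\theta^\star\rangle$, and $\|\theta^\star\|_2$ is the square root of the dimension. ∎

### A.4 Putting them together

**Lemma 9.** A fixed internal node is unsound for a uniformly random secret with probability at most $2e^{-n/10^5}$.

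*Proof.* Condition on $\sigma$, and fix a stake $q_0+\langle L,w\rangle$ from a round of size $g$. Since $\mathbb Ew_j=\sigma/100$, Lemma 7(b) gives $|\mathbb E\langle L,w\rangle|\le3g/(100n)$. The stake can thus be negative only if $\langle L,w\rangle$ falls more than $g/(32n)$ below its mean.

We have $\langle L,w\rangle=\sum_{j:w_j=1}2L_j-\sum_jL_j$. The first sum consists of at most $n$ draws without replacement from numbers in an interval of length $12g/n^2$. Hoeffding's inequality also holds without replacement [7, Section 6], and bounds the probability by
$$\exp\Big(-\frac{2\,(g/(32n))^2}{n\,(12g/n^2)^2}\Big)=e^{-n/73728}.$$
A union bound over the two stakes finishes the proof. ∎

*Proof of Theorem 3.* Let $n$ be the largest multiple of $200$ with $n\le\rho/(3m)$. For large $\rho$ we have $n=\Omega(\rho)$, and the dimension, horizon and number of turns of $G_w$ are at most $d$, $H$ and $R$. Pad with zero features and final idle steps. Lemma 8 gives linearity and the first claim.

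Define a reference game $G_0$ with the same states and rewards. In $G_0$, every internal node is treated as sound. The coin at a leaf $x$ has bias equal to the constant term of $F_x$, which differs from $F_x(w)$ by at most $(3/4)^n$.

Take an algorithm that makes at most $K$ queries. Run it on $G_0$ and on $G_w$, for a uniformly random secret $w$. Use the same internal randomness in both runs, and decide the coin of each query by the same uniform random number. The run on $G_0$ is independent of $w$.

The two runs agree until some query of the run on $G_0$ receives a different answer in $G_w$. For this to happen, either the query is at a node unsound for $w$, or it is at a leaf and the random number falls between the two biases. By Lemma 9 and a union bound, the runs differ with probability at most
$$K\big(2e^{-n/10^5}+(3/4)^n\big)\le3Ke^{-n/10^5}.$$

The output on $G_0$ equals $\sigma$ with probability $1/2$. So the output on $G_w$ equals $\sigma$ with probability at most $1/2+3Ke^{-n/10^5}$. For a small enough constant $c$, this is at most $0.51$ whenever $K\le2^{c\rho}$ and $\rho\ge1/c$. ∎

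### A.5 Variants

For linear $Q^\star$, toss the coin of an unsound node on the move *into* that node, instead of at the node. The roots are sound, because their stakes equal $g_0/(16n)\pm g_0/(100n)$. By backward induction, the base-game value of guessing $u$ at any internal node $x$ is then $F_{xu}(w)$. Lemma 8 now applies to $Q^\star$, and the coupling applies with Lemma 9 used at the child.

For the deterministic variant, use a single base game. Replace the coin at an unsound node by the reward $F_x(w)$, and the coin at a leaf by a reward equal to the constant term of $F_x$. End the game after that reward. The value of every node is within $(3/4)^n$ of $F_x(w)$, so the two first moves differ in value by at least $\gamma$. Answers depend on $w$ only at unsound nodes, and the same coupling applies.

## Appendix B. Proof for Checkpoint Search

*Proof of Theorem 4.* There are at most $k$ checkpoints. Set $\delta=\epsilon/(H(2d)^k)$, give every table scale $\lambda=\delta/W$, and put
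$$M=\big(1+kd\log_2(1/\lambda)\big)\big(AB(d+1)\big)^k,\qquad N=\Big\lceil\frac{H^2}{\delta^2}\log\frac{2ABM}{p}\Big\rceil.$$

**Number of queries.** A call that reaches line 3 is an *expansion*. An expansion at a checkpoint $h$ ends with an insertion. This insertion is valid because the recursive calls in between do not change $\mathcal T_h$. By Lemma 10, there are at most $kd\log_2(1/\lambda)$ such expansions.

Every expansion lies at most $k-1$ levels below one of these or below the initial call. Each expansion makes at most $AB(d+1)$ recursive calls. So there are at most $M$ expansions and $ABMN$ queries, which gives the stated bound.

**Accuracy.** By Hoeffding's inequality and a union bound, with probability at least $1-p$ the mean of $V^\star$ over every batch of $N$ draws is within $\delta$ of its expectation. Assume this event. Since $V^\star$ is linear in $\phi$, that mean equals $\sum_i\alpha_iV^\star(s_i')$ exactly.

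Let $c_h$ be the number of checkpoints in $[h,H]$. We show by backward induction that every value returned at step $h$ has error at most
$$e_h=(H-h+1)(2d)^{c_h}\delta.$$
This is clear for $h=H+1$. At step $h$, each entry of $\hat Q$ has error at most $e_{h+1}+\delta$, and hence so does $y$. We have
$$e_{h+1}+\delta\le(H-h+1)(2d)^{c_{h+1}}\delta\le e_h.$$

At a checkpoint, the initial labels have error at most $\lambda W=\delta$. So every pair in $\mathcal T_h$ satisfies $|\langle x_i,\theta^\star\rangle-y_i|\le e_{h+1}+\delta$. A prediction then has error at most $2d(e_{h+1}+\delta)\le e_h$, since $c_h=c_{h+1}+1$. Finally, $e_h\le\epsilon$ for all $h$. ∎

## Appendix C. Proof for Turnwise Optimistic Search

*Proof of Theorem 5.* Set
$$\delta=\frac{\epsilon}{H(8d)^R},\qquad\tau=\frac1{2D}\Big(\frac{\delta}{6W}\Big)^A,\qquad E_0=\delta,\qquad E_j=4dE_{j-1}+4H\delta.$$
By induction $E_j\le(8d)^jH\delta$, so $E_R\le\epsilon$. Give $\Psi$ scale $\tau$ and each $\mathcal T_j$ scale $\delta/W$.

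**Number of queries.** Terminal states have zero features and are always covered, so $\mathrm{Solve}$ is never called with $j=0$. The call in line 4 does not change $\mathcal T_{j-1}$, so its insertion is valid. By Lemma 10, the total number of insertions is at most
$$I=D\log_2(1/\tau)+Rd\log_2(W/\delta).$$

There are at most $I+1$ calls, and each execution of line 2 leads to an insertion or ends a call. So line 2 is executed at most $M=2I+1$ times. Take $N=\lceil C_0H^2\tau^{-2}\log(MHA/(\tau p))\rceil$ for a large constant $C_0$. The number of queries is at most $MNH(AN+1)$, which gives the stated bound.

**Good event.** Call a rollout *bad* if it produces an uncovered $\psi$ or an uncovered $\phi(s')$. With probability at least $1-p$, both of the following hold.

- (i) In every probe, each empirical mean of $V^\star$ is within $\tau$ of its expectation.
- (ii) Whenever line 5 is reached, a fresh rollout with the current $\theta$ and tables would be bad with probability at most $\tau$.

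Indeed, (i) fails with probability at most $2MNHA\,e^{-2N\tau^2/H^2}$, and (ii) fails with probability at most $Me^{-N\tau}$. Assume both from now on.

**Accuracy.** We show that $\mathrm{Solve}(s,j)$ has error at most $E_j$, by induction on the order in which calls return.

First, $\theta^\star$ is always feasible. At a probed state, an optimal action has true residual zero, so by (i) its empirical residual has absolute value at most $\tau$. In (2), the factor of $\langle\psi,\bar\theta^\star\rangle$ for this action is therefore at most $\tau$ in absolute value, and the other factors are at most one. The initial vectors of $\Psi$ also satisfy the constraint. The labels of $\mathcal T_{j-1}$ have error at most $E_{j-1}$, by the choice of scale and the induction hypothesis.

Suppose the max-player moves at $s$; the other case is symmetric. Let $\theta$ be the parameter at line 5, and write $v=\langle\phi,\theta\rangle$. Feasibility of $\theta^\star$ gives $v(s)\ge V^\star(s)$.

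For the other direction, consider a fresh rollout with states $s_h$, actions $a_h$, rewards $r_h$ and final state $s'$. Let $\Delta_\theta=r+\mathbb Pv-v$ be the true residual. Only the max-player moves in the rollout, so $V^\star(s)\ge\mathbb E[\sum_hr_h+V^\star(s')]$. Telescoping $v$ along the rollout gives
$$v(s)-V^\star(s)\le\mathbb E\,|v(s')-V^\star(s')|+\mathbb E\sum_h|\Delta_\theta(s_h,a_h)|.\tag{7}$$

If $\phi(s')$ is covered, feasibility of both $\theta$ and $\theta^\star$ gives $|v(s')-V^\star(s')|\le4dE_{j-1}$. Otherwise this difference is at most $2W$. By (ii), the first term of (7) is at most $4dE_{j-1}+2W\tau\le4dE_{j-1}+\delta$.

If the $\psi$ of a probe is covered, then $|\langle\psi,\bar\theta\rangle|\le2D\tau$. By (2), the product of the empirical residuals is then at most $\delta^A$ in absolute value, so the chosen action has $|\hat\Delta_\theta|\le\delta$. In any case $|\hat\Delta_\theta|\le6W$. By (ii), the expected absolute empirical residual at each step is at most $\delta+6W\tau\le2\delta$.

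Since $|v|\le W$, each probe also satisfies
$$\mathbb E\max_a|\hat\Delta_\theta-\Delta_\theta|\le AW/\sqrt N\le AW\tau\le\delta.$$
The second term of (7) is therefore at most $3H\delta$. Altogether, $0\le v(s)-V^\star(s)\le4dE_{j-1}+4H\delta=E_j$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 10** (the argument of [1]). A table of scale $\lambda\le1$ in $\mathbb R^D$ admits at most $D\log_2(1/\lambda)$ insertions of vectors of norm at most one.

*Proof.* The absolute determinant of the basis starts at $\lambda^D$. An insertion multiplies it by $|c_i|>2$. By Hadamard's inequality, it never exceeds one. ∎

*Proof of Lemma 2.* At the current state $s$, the max-player draws $O(H^4\epsilon^{-2}\log(2ABH/\epsilon))$ next states for each $(a,b)$. She estimates the value of each to accuracy $\epsilon/(16H)$, averages, and adds the reward. By Hoeffding's inequality and a union bound, the resulting matrix is entrywise within $\epsilon/(8H)$ of $Q^\star(s,\cdot,\cdot)$ with probability at least $1-\epsilon/(4H^2)$.

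She then plays a maximin strategy of this matrix, using fresh private randomness throughout. For every $b$, her action $a$ satisfies
$$\mathbb E\,Q^\star(s,a,b)\ge V^\star(s)-\frac{2\epsilon}{8H}-H\cdot\frac{\epsilon}{4H^2}=V^\star(s)-\frac{\epsilon}{2H}.$$
Summing over the $H$ steps against any opponent gives $V^{\hat\mu,\dagger}(s_1)\ge V^\star(s_1)-\epsilon/2$. The symmetric policy of the min-player satisfies $V^{\dagger,\hat\nu}(s_1)\le V^\star(s_1)+\epsilon/2$. ∎
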